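# CutMix without Label Mixing: A Hierarchy between Cutout and CutMix

Claude

*Autonomous unpublished manuscript*

## Abstract

CutMix goes beyond Cutout by filling the hole with another image and by mixing the labels. The known proof that CutMix learns rarer features depends on the mixed labels. We ask what pasting does alone. In the feature-noise model of Oh and Yun, we paste patches but keep the label of the receiving image. Noise memorization then suffices to fit the data, and the loss has no minimizer. We prove that gradient descent nevertheless learns all features evenly in polynomial time. The cause is a chain reaction: an image that memorizes its noise more strongly forces the images it is pasted into to do the same. When each image has only $D$ donors, this reaction undergoes a phase transition. Below the transition, a feature of frequency $\rho$ has effective sample size $n\rho$, as under Cutout. Above it, the effective sample size is $n\rho^{\zeta}$, for an explicit exponent $\zeta<1$ that decreases to $0$ with $D$. Infinitely many levels of feature learning therefore lie between Cutout and CutMix.

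## 1 Introduction

Cutout (DeVries and Taylor, 2017) erases part of a training image. CutMix (Yun et al., 2019) replaces that part with a piece of another image and weights the two labels by area.

Oh and Yun (2024) separated the two methods in a model with features of varying rarity. With $n$ samples, Cutout learns a feature of frequency $\rho$ roughly when $n\rho$ exceeds the energy $\sigma_{\rm b}^2d$ of a background noise patch. CutMix also learns features far below this threshold. Their proof shows that the CutMix loss has a global minimum at which all patches of a class receive the same output.

That minimum exists because the labels are mixed. With a single label per augmented image, the loss can be driven to zero without learning any feature, just as for Cutout. One might expect the benefit of CutMix to disappear. Yet Yun et al. (2019) report a CIFAR-100 error of 15.89% for such a "one-hot" variant, between Cutout (16.53%) and CutMix (14.47%). This leads to our question: *does it matter that the hole is filled from other training images, and does it matter how many of them are used?*

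### 1.1 Our Contributions

We call the image that is cut the *host* and the image that supplies the filling the *donor*. Every augmented image keeps the label of its host.

- We show that evenness does not require mixed labels (Theorem 3.1). When all pairs are mixed, gradient descent equalizes all patch outputs and reaches near-perfect test accuracy in polynomial time. This includes regimes where Cutout provably fails.
- We find the rarity threshold of the training limit for every number $D$ of donors (Theorem 3.2). If $C$ of $P$ patches are replaced, the threshold improves polynomially on that of Cutout exactly when $(D+1)C\ge P$. Each further donor improves the exponent.
- We identify the mechanism. Neglecting a feature creates a memorization cost that spreads through the donor graph, so images without the feature help to enforce it.

### 1.2 Related Works

**Feature learning under augmentation.** The closest work is Oh and Yun (2024), whose model builds on Shen et al. (2022). The model and the notion of even outputs are theirs. Zou et al. (2023) and Chidambaram et al. (2023) prove benefits of Mixup with mixed labels. In the former, common features accelerate rare ones early in training. Li et al. (2025) study feature removal and mixing through assumptions on how augmentation rescales features. To our knowledge, no earlier result derives evenness from hard labels or relates the rarity threshold to the graph of mixed pairs.

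**Labels in mixing methods.** Inoue (2018) averages two images and keeps one label. Nauen et al. (2026) study the bias of area-based labels empirically. A mixed-label loss can be rewritten with hard labels (see Carratino et al., 2022), but the same input then occurs with both labels. Our augmented data are separable.

**Implicit bias.** Gradient descent on separable data approaches KKT points of margin maximization in many settings (Soudry et al., 2018; Lyu and Li, 2020; Cai et al., 2025). Frei et al. (2023) describe these points for leaky ReLU networks on nearly orthogonal inputs. Our augmented inputs are far from orthogonal, since they share patches. Lemma B.3 adapts the argument of Lyu and Li. Lemma B.1 modifies the perceptron argument that Brutzkus et al. (2018) used for leaky ReLU networks.

## 2 Problem Setting

The distribution and the network are those of Oh and Yun (2024).

### 2.1 Data Distribution

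Fix orthonormal features $\{v_{s,k}\}_{s\in\{\pm1\},k\in[K]}\subset\mathbb R^d$ and frequencies $\rho_1\ge\dots\ge\rho_K$ summing to one. Let $\Lambda$ be the projection onto the orthogonal complement of the features.

**Definition 2.1.** A sample has a uniform label $y\in\{\pm1\}$ and $P$ patches in uniformly random order:

- one *feature patch*, equal to $v_{y,k}$ with probability $\rho_k$;
- one *dominant noise patch* $\alpha u+\xi$, with $u$ uniform on $\{v_{1,1},v_{-1,1}\}$ and $\xi\sim N(0,\sigma_{\rm d}^2\Lambda)$;
- $P-2$ independent *background noise patches* drawn from $N(0,\sigma_{\rm b}^2\Lambda)$.

We write $\nu_{\rm d}=\sigma_{\rm d}^2d$ and $\nu_{\rm b}=\sigma_{\rm b}^2d$.

### 2.2 Neural Network Architecture

For $W=(w_1,w_{-1})$, let
$$f_W(X)=\sum_{p=1}^P g_W(x^{(p)}),\qquad g_W(x)=\phi(\langle w_1,x\rangle)-\phi(\langle w_{-1},x\rangle).$$
Here $\phi$ is the smoothed leaky ReLU. It satisfies $\phi(0)=0$, and $\phi'$ equals $\beta\in(0,1]$ on $(-\infty,0]$, equals $1$ on $[r,\infty)$, and is linear in between.

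### 2.3 Training Methods

Draw $n$ independent samples $(X_i,y_i)$. For $C$-element sets $\mathcal C,\mathcal C'\subset[P]$, an augmented image replaces the patches of a host $X_i$ in $\mathcal C$ by the patches of a donor $X_j$ in $\mathcal C'$. Its label is $y_i$.

**One-hot CutMix** uses all pairs $(i,j)$ and all masks $\mathcal C=\mathcal C'$. These are the usual CutMix images, with the mask size of Cutout.

**$D$-donor CutMix**, for $1\le D\le n$, gives each host $D$ donors. They are drawn before training, independently and uniformly from the opposite class. It uses all pairs $(\mathcal C,\mathcal C')$, so the filling may come from anywhere in the donor.

In both cases, let $q_1(W),\dots,q_M(W)$ be the margins $yf_W(X)$ of the augmented images, listed with multiplicity. We run gradient descent with step size $\eta$, from independent $N(0,\sigma_0^2)$ weights, on
$$L(W)=\frac1M\sum_{m=1}^M\ell(q_m(W)),\qquad \ell(q)=\log(1+e^{-q}).$$

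### 2.4 Assumptions on the Choice of Problem Parameters

Asymptotic notation refers to $d\to\infty$. Implicit constants may depend on $P,C,K,\beta$.

**Assumption 2.2.**

1. $P,C,K,\beta$ are fixed, and $2\le C\le P/2-1$.
2. $1\le\nu_{\rm b}\le\nu_{\rm d}$ and $\nu_{\rm b}=o(n)$.
3. $n(\sigma_{\rm d}/\sigma_{\rm b})\sqrt{(\log d)/d}=o(\alpha)$, $\alpha=o(1)$, and $\alpha n=o(\nu_{\rm d})$.
4. For each $k$, $n\rho_k\to\infty$, and either $\rho_k=\Theta(1)$ (a *common* feature) or $\rho_k=O(1/\log n)$.
5. $\sigma_0^2\nu_{\rm d}\le1$, $r\le1$, and $\eta=o(r/\nu_{\rm d})$.

Given item 1, the other items hold in the three-tier setting of Oh and Yun (2024, Assumption B.1). In that setting, Cutout learns the features with $n\rho_k\gg\nu_{\rm b}$. It guesses at random on those with $n\rho_k=o(\alpha^2\nu_{\rm b}/\mathrm{polylog}(d))$.

## 3 Main Results

Let $a$ index the distinct training patches $x_a$, namely the $2K$ features and the $n(P-1)$ noise patches. Let $y_a$ be the label of the images containing $x_a$. At iteration $T$, define the *normalized output*
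$$\hat z_a^{(T)}=\frac{y_a\,g_{W^{(T)}}(x_a)}{c_T},\qquad c_T=\frac1{P-2C}\log\frac1{2ML(W^{(T)})}.$$
Let $\mathrm{Acc}_T(v)$ be the test accuracy conditioned on the feature patch being $v$. Both theorems hold under Assumption 2.2.

**Theorem 3.1 (One-hot CutMix).** There is a constant $A$ such that, with probability $1-o(1)$, every $T\ge d^A/\eta$ satisfies the following.

- (Fits the data): All augmented and original training images are classified correctly.
- (Even outputs): $\max_a|\hat z_a^{(T)}-1|=O\big(\tfrac{\log d}{\log(\eta T)}\big)+o(1)$.
- (Learns every feature): $\mathrm{Acc}_T(v)=1-d^{-\omega(1)}$ for every feature $v$.

For $D$ donors, define
$$\theta=\frac{C}{P-C-1}<1,\qquad N_D(\rho)=\begin{cases}n\rho,&D\theta<1,\\ n\rho\log(e/\rho),&D\theta=1,\\ n\rho^{\zeta},\quad \zeta=\dfrac{\log(1/\theta)}{\log D},&D\theta>1.\end{cases}$$
The last case is equivalent to $(D+1)C\ge P$.

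**Theorem 3.2 ($D$-donor CutMix).** With probability $1-o(1)$, the following hold for all sufficiently large $T$ and every feature $v=v_{s,k}$, where $N=N_D(\rho_k)$.

- (Learned above the threshold): If $N=\omega(\nu_{\rm b})$, then $\hat z_v^{(T)}=1+O(\nu_{\rm b}/N)$ and $\mathrm{Acc}_T(v)=1-d^{-\omega(1)}$.
- (Neglected below the threshold): If $N=o(\nu_{\rm b})$, then $\hat z_v^{(T)}=o(1)$. If moreover $N=o(\alpha^2\nu_{\rm b})$, then $\mathrm{Acc}_T(v)=\frac12\pm o(1)$.

If $D\ge n^\varepsilon$ for a fixed $\varepsilon>0$, the test accuracy is $1-d^{-\omega(1)}$ already for all $T\ge d^{A(\varepsilon)}/\eta$.

**Two donors versus four.** Take the example of Oh and Yun, with $\beta$ and $K$ fixed. It has $P=8$, $C=2$, $n=d^{0.4}$, $\nu_{\rm b}=d^{0.25}$ and $\alpha=d^{-0.02}$. Its rare and extremely rare features have frequencies $d^{-0.1}$ and $d^{-0.195}$. Here $\theta=2/5$.

With $D\le2$, the two effective sample sizes are $d^{0.3}$ and $d^{0.205}$, so the network learns the same features as Cutout. With $D=4$, the second becomes about $d^{0.271}$, and the network learns every feature, as CutMix does.

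**The hierarchy is strict.** Fix $D<D'$ with $D'\theta>1$, and let $\zeta>\zeta'$ be the two exponents, taking $\zeta=1$ if $D\theta\le1$. Choose
$$d=n^4,\qquad \nu_{\rm d}=n,\qquad \nu_{\rm b}=n^{1-(\zeta+\zeta')/6},\qquad \alpha=1/\log n.$$
On a feature of frequency $n^{-1/3}$, training with $D$ donors gives accuracy $\frac12\pm o(1)$, while $D'$ donors give $1-o(1)$.

## 4 Overview of Analysis

### 4.1 The Cost of Memorization

Put $z_a(W)=y_ag_W(x_a)$ and $\gamma=P-2C$. The margins are linear in these outputs: $q=Hz$, where each row of $H$ has $\ell_1$ norm at most $P$ and sum at least $\gamma$. The even vector $\mathbf 1$ therefore lies in
$$\mathcal Z=\{z:(Hz)_m\ge\gamma\text{ for all }m\}.$$
So does the vector with entries $\gamma$ on noise and $0$ on features, because $P-2C-1\ge1$. Thus fitting the data does not force any feature to be learned.

Let $\nu_a$ be $1$, $\nu_{\rm d}$ or $\nu_{\rm b}$ for feature, dominant and background patches, respectively. Define
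$$\langle z,z'\rangle_*=\sum_a\frac{z_az'_a}{\nu_a},\qquad R^2=\|\mathbf 1\|_*^2\asymp\frac n{\nu_{\rm b}},\qquad \mathcal E(z)=\sum_{a\text{ noise}}\frac{z_a-1}{\nu_a}.$$
The norm $\|z\|_*$ measures the weight norm needed to produce $z$. The functional $\mathcal E$ measures memorization beyond that of the even solution.

We show that gradient descent reaches $\mathcal E\le\epsilon R^2$ in polynomial time for any fixed $\epsilon>0$, and $\mathcal E=O(1)$ in the limit. Pasted patches receive gradients of both signs, so we cannot rely on monotone dynamics. We use a potential built from $\int 1/\phi'$ instead, which cancels the unknown activation slopes.

### 4.2 The Chain Reaction

The following heuristic guides the rest of the proof. At $z=\mathbf 1$, every opposite-class constraint is tight. Dropping a feature $v$ saves $O(1)$ in squared norm, but the images containing $v$ must raise their noise outputs.

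If a donor raises its noise outputs by $x$, its host loses $Cx$ in margin. The host compensates through the $P-C-1$ noise patches that survive alongside its feature, so it must raise them by $\theta x$. That host is itself a donor to other images, and the process repeats.

Since outputs start at $1$, a raise of $x$ costs order $x/\nu_{\rm b}$. The total cost is therefore of order
$$\frac1{\nu_{\rm b}}\sum_i\theta^{\mathrm{dist}(i,v)}\approx\frac1{\nu_{\rm b}}\sum_{l\ge0}\theta^l\min(n,n\rho D^l)\asymp\frac{N_D(\rho)}{\nu_{\rm b}},$$
where distance is measured in the donor graph. Sums of this form are known as decay centralities (Jackson, 2008). The feature is learned when this cost exceeds the saving. Appendix D proves both directions.

## 5 Conclusion

In this model, pasting alone recovers the feature-learning benefit of CutMix, and the number of donors controls how much of it is recovered.

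Our results have limits. For bounded $D$, Theorem 3.2 describes the training limit and gives no convergence rate. Its exponent relies on pasting from arbitrary donor locations, and we have not determined the exponent for aligned pasting with few donors. We retain the two-neuron network and high dimension of Oh and Yun. We also do not explain the remaining empirical gap between one-hot and ordinary CutMix.

## References

- Brutzkus, Globerson, Malach, Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR 2018.
- Cai, Zhou, Wu, Mei, Lindsey, Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML 2025.
- Carratino, Cissé, Jenatton, Vert. On Mixup regularization. JMLR 2022.
- Chidambaram, Wang, Wu, Ge. Provably learning diverse features in multi-view data with Midpoint Mixup. ICML 2023.
- DeVries, Taylor. Improved regularization of convolutional neural networks with Cutout. arXiv:1708.04552, 2017.
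- Frei, Vardi, Bartlett, Srebro, Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. ICLR 2023.
- Inoue. Data augmentation by pairing samples for images classification. arXiv:1801.02929, 2018.
- Jackson. *Social and Economic Networks*. Princeton University Press, 2008.
- Li, Pan, Toh, Zhou. Towards understanding why data augmentation improves generalization. arXiv:2502.08940, 2025.
- Lyu, Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.
- Nauen, Frolov, Raue, Moser, Dengel. OA-CutMix: Correcting the label bias of CutMix. arXiv:2606.04820, 2026.
- Oh, Yun. Provable benefit of Cutout and CutMix for feature learning. NeurIPS 2024.
- Shen, Bubeck, Gunasekar. Data augmentation as feature manipulation. ICML 2022.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro. The implicit bias of gradient descent on separable data. JMLR 2018.
- Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.
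- Yun, Han, Oh, Chun, Choe, Yoo. CutMix: Regularization strategy to train strong classifiers with localizable features. ICCV 2019.
- Zou, Cao, Li, Gu. The benefits of Mixup for feature learning. ICML 2023.

## Appendix A: Proof Preliminaries

Assumption 2.2 gives $n^2=o(d)$. Hence $M\le d$ for large $d$ and $R^2=O(\sqrt d)$. It also gives $R\to\infty$.

**Lemma A.1.** With probability $1-o(1)$, the following hold.

(a) $\max_b\sum_a\big|\langle x_a,x_b\rangle/\nu_a-1_{a=b}\big|=o(1)$.

(b) The matrix $(\langle x_a,x_b\rangle/\sqrt{\nu_a\nu_b})_{a,b}$ equals $I+E+E'$, where $\|E\|=O(\sqrt{n/d})$ and $\|E'\|\le3\alpha\sqrt{n/\nu_{\rm d}}=o(1)$. The background columns of $E'$ vanish.

(c) Each class has $(1+O(1/\log n))n/2$ images, and the same estimate holds for its images with a common feature. Feature $v_{s,k}$ occurs $(1+o(1))n\rho_k/2$ times, and $v_{s,1}$ occurs at every position. Within each class, the empirical distribution of the pair (feature position, dominant position) is within $o(1)$ of uniform.

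(d) The projection of $W^{(0)}$ onto the span of the patches has norm $O(R)$. Also $\sigma_{\rm d}\|W^{(0)}\|=O(1)$ and $L(W^{(0)})\le\log d$.

*Proof.* By Bernstein's inequality, the Gaussian parts of the noise patches satisfy
$$\big|\langle\xi_a,\xi_b\rangle/\sqrt{\nu_a\nu_b}-1_{a=b}\big|=O\big(\sqrt{(\log d)/d}\big)$$
simultaneously. The sum in (a) is thus $O\big(n(\sigma_{\rm d}/\sigma_{\rm b})\sqrt{(\log d)/d}+\alpha+\alpha n/\nu_{\rm d}\big)=o(1)$.

For (b), the singular values of a $d'\times n'$ standard Gaussian matrix lie within $\sqrt{n'}+t$ of $\sqrt{d'}$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Taking $t=\sqrt n$ gives the matrix $I+E$ when the terms $\alpha u$ are omitted. After normalization, those terms form a matrix of norm at most $\alpha\sqrt{n/\nu_{\rm d}}$. They are orthogonal to all Gaussian parts, which gives the claims about $E'$.

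Part (c) follows from Chebyshev's inequality. Part (d) follows from Gaussian concentration and $\sigma_0^2\nu_{\rm d}\le1$. In particular, all initial preactivations are $O(\sqrt{\log d})$. ∎

We work on this event from now on. The component of the weights orthogonal to the patches is constant and does not affect training. We write $W_t$ for the remaining component of $W^{(t)}$, and put $L_t=L(W_t)$ and $\mu_t=\log(1/L_t)$.

We use three elementary facts. By (b),
$$\sum_{a,s}\langle w_s,x_a\rangle^2/\nu_a\le(1+o(1))\|W\|^2.\tag{1}$$
Since $|t\phi'(t)-\phi(t)|\le r$,
$$\langle\nabla q_m(W),W\rangle=q_m(W)+O(1).\tag{2}$$
By the mean value theorem,
$$g_W(x)=\tau\langle w_1-w_{-1},x\rangle\quad\text{for some }\tau=\tau(W,x)\in[\beta,1].\tag{3}$$

## Appendix B: Analysis of Gradient Descent

This appendix applies to both training methods.

**Lemma B.1.** If $\eta T\ge d^6$, then $c_T\gtrsim\log(\eta T)$, $\|W_T\|=O(Rc_T)$, $\hat z^{(T)}\in\mathcal Z$, and
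$$\mathcal E(\hat z^{(T)})\le\Big(O\Big(\frac{\log d}{\log(\eta T)}\Big)+o(1)\Big)R^2.$$

*Proof.* **Step 1: descent.** The gradient of $L$ is $O(\nu_{\rm d}/r)$-Lipschitz. Hence
$$L_{t+1}\le L_t-(1-o(1))\eta\|\nabla L_t\|^2,\qquad \sum_t\|W_{t+1}-W_t\|^2\le 2\eta L_0\le r\log d.\tag{4}$$

**Step 2: a potential.** Let $\psi(t)=\int_0^t du/\phi'(u)$, and define
$$\Psi(W)=\sum_a\frac{\psi(\langle w_{y_a},x_a\rangle)-\beta^2\psi(\langle w_{-y_a},x_a\rangle)}{\nu_a}.$$
By Lemma A.1(b), $\|\nabla\Psi\|=O(R)$ and $\nabla\Psi$ is $O(1/r)$-Lipschitz. In particular, $|\Psi(W_0)|=O(R^2)$. Since $\psi(t)-\beta^2\psi(t')\le|t|+\beta|t'|+1/\beta$, Cauchy–Schwarz and (1) give
$$\Psi(W)\le(1+o(1))\sqrt{1+\beta^2}\,R\|W\|+O(R^2).$$

In $\langle\nabla\Psi,\nabla z_b\rangle$, the term $a=b$ equals $(1+\beta^2)\|x_b\|^2/\nu_b$, because $\psi'\phi'=1$. Every other term is $O(|\langle x_a,x_b\rangle|/\nu_a)$. By Lemma A.1(a), the total is $1+\beta^2+o(1)$, uniformly in $W$ and $b$. With $G_t=\frac1M\sum_m|\ell'(q_m(W_t))|$, we obtain
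$$\langle\nabla\Psi(W_t),-\nabla L_t\rangle\ge(1-o(1))(1+\beta^2)\gamma G_t,\qquad \|\nabla L_t\|\gtrsim G_t/R.\tag{5}$$

Put $\Gamma_T=\eta\sum_{t<T}G_t$ and $R_0=R/(\gamma\sqrt{1+\beta^2})$. Summing (5) and bounding the Taylor remainders by (4) gives, for every $T$,
$$\Gamma_T\le(1+o(1))R_0\|W_T\|+O(R^2\log d).\tag{6}$$

**Step 3: the initial phase.** Since $|\ell'|=1-e^{-\ell}$, we have
$$G_t\ge\tfrac12\min(L_t,1/M)\ge L_t/(2d\log d).$$
By (4) and (5), $L_{t+1}\le L_t-\eta L_t^2/d^3$, so $L_t\le d^3/(\eta t)$. Let $T_0=\lceil d^5/\eta\rceil$. For $t\ge T_0$, every individual loss is at most $ML_t\le1/d$. Consequently,
$$(1-ML_t)L_t\le G_t\le L_t,\qquad \min_mq_m(W_t)\ge\mu_t-\log(2M)=\gamma c_t.\tag{7}$$
This proves $\hat z^{(T)}\in\mathcal Z$ and $c_T\asymp\mu_T\gtrsim\log(\eta T)$.

For every real $q$, we have $|\ell'(q)|q\le6(|\ell'(q)|+d^{-6})\log d$. Expanding $\|W_{t+1}\|^2$ and using (2) and (4) yields
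$$\|W_{T_0}\|^2\le\|W_0\|^2+O\big((\Gamma_{T_0}+1)\log d\big).$$
With (6), this gives $\|W_{T_0}\|=O(R\log d)$.

**Step 4: the sharp norm bound.** Let $Y=\|W_T-W_{T_0}\|$. By (4), $\eta\|\nabla L_t\|^2/L_t\le(1+o(1))(\mu_{t+1}-\mu_t)$. Cauchy–Schwarz, (7) and (6) now give
$$Y^2\le\Big(\sum_{t=T_0}^{T-1}\frac{\eta\|\nabla L_t\|^2}{L_t}\Big)\Big(\sum_{t=T_0}^{T-1}\eta L_t\Big)\le(1+o(1))\mu_TR_0\big(Y+O(R\log d)\big).$$
Hence $\|W_T\|\le(1+o(1))R_0\mu_T+O(R\log d)$.

For $t\ge t'$, we have $0\le\phi(t)-\phi(t')\le|t|+\beta|t'|$. So (1) gives $\|z(W)\|_*\le(1+o(1))\sqrt{1+\beta^2}\|W\|$, and
$$\|\hat z^{(T)}\|_*\le R\big(1+o(1)+O(\log d/\mu_T)\big).$$
Finally, $z_a^2\ge1+2(z_a-1)$ implies $\|z\|_*^2\ge R^2-2K+2\mathcal E(z)$. Since $K=o(R^2)$, the bound on $\mathcal E$ follows. ∎

**Lemma B.2.** Suppose $\eta T\ge d^6$ and $\hat z_u^{(T)}\in[1/2,2]$ for both $u=v_{\pm1,1}$.

(a) If $\hat z_v^{(T)}\ge1/2$, then $\mathrm{Acc}_T(v)=1-d^{-\omega(1)}$.

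(b) If $|\hat z_v^{(T)}|+1/c_T=o(\alpha)$, then $\mathrm{Acc}_T(v)=\frac12\pm o(1)$.

*Proof.* Let $w=(w_1^{(T)}-w_{-1}^{(T)})/c_T$, using the full weights. For fresh Gaussian noise $\xi$, the variable $\langle w,\xi\rangle$ is a centered Gaussian with standard deviation $O(\sigma_{\rm d}R+1/c_T)$. Here $\sigma_{\rm d}R=o(\alpha/\sqrt{\log d})$ and $c_T\gtrsim\log d$. By (3), $\langle w,\alpha u\rangle$ has the sign of the class of $u$, and its magnitude lies in $[\alpha/2,2\alpha/\beta]$.

In case (a), (3) shows that the noise patches contribute less than $1/4$ in absolute value to $f/c_T$, with probability $1-d^{-\omega(1)}$.

In case (b), with probability $1-o(1)$, the dominant patch contributes at least $\beta\alpha/4$ toward the class of $u$, and all other patches contribute $o(\alpha)$. The prediction is then the class of $u$, which is uniform and independent of the feature. ∎

Let $\phi_0(t)=\max(t,\beta t)$. Since $\phi-\phi_0$ is bounded, $\hat z^{(t)}$ converges along any subsequence on which $W_t/c_t$ converges to some $\bar W$. Its limit is
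$$\bar z_a=\phi_0(\langle\bar w_{y_a},x_a\rangle)-\phi_0(\langle\bar w_{-y_a},x_a\rangle),\qquad \bar z\in\mathcal Z.$$

**Lemma B.3.** For each such limit point, there are multipliers $\lambda\ge0$, supported on $\{m:(H\bar z)_m=\gamma\}$, and slopes $\tau_{s,a}\in\partial\phi_0(\langle\bar w_s,x_a\rangle)$ such that
$$\bar w_s=s\sum_ay_a\pi_a\tau_{s,a}x_a,\qquad \pi=H^\top\lambda.$$

*Proof.* In this proof $t\to\infty$, and constants may depend on the whole problem instance. By Lemma B.1, (5) and (7), we have $\|W_t\|\asymp\mu_t$ and $\|\nabla L_t\|\asymp L_t$.

Let $\vartheta_t$ be the angle between $W_t$ and $-\nabla L_t$, and put $\kappa_t=\eta\|\nabla L_t\|/\|W_t\|$. By (2) and (7),
$$\|W_t\|\,\|\nabla L_t\|\ge\langle W_t,-\nabla L_t\rangle\ge L_t(\mu_t-O(1)).$$
Along the segment from $W_t$ to $W_{t+1}$, all values of $|\ell'|$ and $\ell''$ are $O(L_t)$. So $\nabla L$ is $O(L_t)$-Lipschitz there, and
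$$\mu_{t+1}-\mu_t=(1+O(L_t))\eta\|\nabla L_t\|^2/L_t.$$
It follows that $\kappa_t\asymp\log(\mu_{t+1}/\mu_t)$, and that
$$\log\frac{\mu_{t+1}}{\mu_t}\ge\kappa_t\big(1-O(1/\mu_t)\big),\qquad \log\frac{\|W_{t+1}\|}{\|W_t\|}\le\kappa_t\cos\vartheta_t+\kappa_t^2.$$
Telescoping gives $\sum\kappa_t=\infty$ and $\sum\kappa_t/\mu_t<\infty$. Also $\kappa_t=O(1/\mu_t)$. Since $\mu_t/\|W_t\|$ is bounded, subtracting the two inequalities gives $\sum\kappa_t(1-\cos\vartheta_t)<\infty$.

Thus, for any $\epsilon>0$, every sufficiently late time window with $\sum\kappa_t\in[\epsilon,2\epsilon]$ contains a time with $\vartheta_t\le\epsilon$. Across such a window, $W_t/c_t$ moves by $O(\epsilon)$. So $\bar W$ is also the limit along a subsequence with $\vartheta_t\to0$. On that subsequence,
$$\frac{W_t}{c_t}=\sum_m\lambda_m^{(t)}\nabla q_m(W_t)+o(1),\qquad \lambda_m^{(t)}=\frac{\|W_t\|\,|\ell'(q_m(W_t))|}{Mc_t\|\nabla L_t\|}=O\big(e^{\mu_t-q_m(W_t)}\big).$$
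The multipliers are bounded by (7), and they tend to zero when $(H\bar z)_m>\gamma$. Passing to a further subsequence on which they and all activation slopes converge proves the claim. ∎

## Appendix C: Proof of Theorem 3.1

For $z\in\mathcal Z$, put $\delta=z-\mathbf 1$. Let $\delta_i\in\mathbb R^P$ list its entries on image $i$, and let $\delta_i(S)$ be their sum over a set $S$ of positions.

Let $b_i'$ be the mean of $\delta_i$ over the background patches, and $b_i''$ its mean over all noise patches. Then
$$\mathcal E(z)=\sum_i\Big[(P-2)\Big(\frac1{\nu_{\rm b}}-\frac1{\nu_{\rm d}}\Big)b_i'+\frac{P-1}{\nu_{\rm d}}\,b_i''\Big].\tag{8}$$
The two coefficients are nonnegative, and their sum is at least $1/\nu_{\rm b}$.

**Lemma C.1.** For one-hot CutMix, every $z\in\mathcal Z$ satisfies $\mathcal E(z)\gtrsim R^2\|z-\mathbf 1\|_\infty$.

*Proof.* Let $h_s(\mathcal C)=\max_{j:y_j=s}\delta_j(\mathcal C)$. Let $\bar h_s$ be its mean over $\mathcal C$, and put $h=\bar h_1+\bar h_{-1}$. The opposite-class constraints say that
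$$\delta_i([P]\setminus\mathcal C)\ge h_{-y_i}(\mathcal C).\tag{9}$$

Let $m_s$ be the mean of all entries of all $\delta_i$ in class $s$. Averaging (9) over $\mathcal C$ gives
$$(P-C)\,\mathrm{mean}(\delta_i)\ge\bar h_{-y_i}\ge Cm_{-y_i}.$$
Thus $(P-C)m_s\ge Cm_{-s}$ for both $s$. Since $P-C>C$, this forces $m_s\ge0$. Therefore $0\le Cm_s\le\bar h_s\le h$, and $\mathrm{mean}(\delta_i)\ge0$ for every $i$.

For $y_i=s$, the numbers $h_s(\mathcal C)-\delta_i(\mathcal C)$ are nonnegative and have mean at most $h$. Each is therefore $O(h)$. Indicators of $C$-element sets span $\mathbb R^P$, so $\|\delta_i-\delta_{i'}\|_\infty=O(h)$ whenever $y_i=y_{i'}$.

Since $v_{s,1}$ occurs at every position, every entry in class $s$ is within $O(h)$ of $\delta_{v_{s,1}}$, and hence of $m_s$. This proves $\|\delta\|_\infty=O(h)$.

Now average (9) over the masks that contain both the feature and the dominant patch of image $i$. Such masks exist because $C\ge2$, and the left side averages to $(P-C)b_i'$. After also averaging over a class, the distribution of the mask is within $o(1)$ of uniform, by Lemma A.1(c). The mean of $(P-C)b_i'$ over class $s$ is therefore at least $\bar h_{-s}-o(h)$, so $\sum_ib_i'\gtrsim nh$.

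Using the masks that contain the feature gives $\sum_ib_i''\gtrsim nh$ in the same way. Equation (8) completes the proof. ∎

Lemmas B.1 and C.1 give the evenness claim of Theorem 3.1. For large $A$, all normalized outputs lie in $[1/2,2]$, so the original images are classified correctly. The augmented images are classified correctly because $\hat z^{(T)}\in\mathcal Z$. Lemma B.2(a) gives the test accuracy. ∎

## Appendix D: Proof of Theorem 3.2

### D.1 The Donor Graph

Fix a feature $v$ of frequency $\rho$. Let $V$ be the set of images containing it, so that $|V|\asymp n\rho\to\infty$.

Let $\mathrm{dist}(i)$ be the length of a shortest path from $i$ to $V$, where each step goes from a host to one of its donors. If there is no such path, set $\theta^{\mathrm{dist}(i)}=0$.

We also define layers. Put $B_0=V$. Let $B_{l+1}$ consist of the images that carry a common feature, lie in no earlier layer, and have a donor in $B_l$. Define
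$$\Phi=\sum_i\theta^{\mathrm{dist}(i)},\qquad \Phi'=\sum_{l\ge1}\theta^l|B_l|.$$

**Lemma D.1.** Over the choice of donors, $\mathbb E\Phi=O(N_D(\rho))$. With probability $1-o(1)$, $|B_1|\gtrsim|V|$ and $\Phi'\gtrsim N_D(\rho)$.

*Proof.* Let $n_s$ be the size of class $s$. A given image of class $s$ is a donor of a given opposite-class host with probability at most $D/n_s$. These events are independent across hosts. So the expected number of self-avoiding paths of length $l$ ending in $V$ is at most $2|V|D^l$, and
$$\mathbb E\Phi\le\sum_{l\ge0}\theta^l\min(n,2|V|D^l).$$
If $D\theta<1$, this is $O(|V|)$. Otherwise $D\ge2$, and we split the sum at $l_0=\log_D(n/|V|)$. This gives $O(|V|(1+l_0))$ if $D\theta=1$, and $O(n\theta^{l_0})=O(n\rho^\zeta)$ if $D\theta>1$. The constants are uniform in $D$, because $D\theta\ne1$ implies $|D\theta-1|\ge1/P$.

For the lower bounds, reveal the layers in order. Each $B_l$ lies in a single class $s$. The candidates for $B_{l+1}$ are the unused images of class $-s$ with a common feature. Given the past, their donors are conditioned only to avoid earlier layers. So they join independently, each with probability at least $1-(1-|B_l|/n_s)^D$.

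Chebyshev's inequality gives $|B_1|\gtrsim|V|$, which settles the case $D\theta<1$.

Suppose $D\theta\ge1$. Let $l_*$ be the first index with $D|B_l|\ge\epsilon_0n$, for a small constant $\epsilon_0>0$. We claim that, with probability $1-o(1)$, every $l<l_*$ satisfies
$$|B_{l+1}|\ge(1-\varepsilon_l)D|B_l|,\qquad \varepsilon_l=O\Big(\frac{D|B_l|}n+\frac1{\log n}+|B_l|^{-1/4}\Big)\le\frac14.$$
Inductively, the layers grow by a factor of at least $3/2$, so at most $3|B_l|$ images have been used. By Lemma A.1(c), $|B_{l+1}|$ then dominates a binomial variable with mean $D|B_l|\big(1-O(D|B_l|/n+1/\log n)\big)$. Chebyshev's inequality bounds the failure probability by $O(|B_l|^{-1/2})$. These bounds sum to $O(|V|^{-1/2})=o(1)$, which proves the claim.

Geometric growth gives $l_*=O(\log n)$ and $\sum_{l<l_*}\varepsilon_l=O(1)$. Hence $|B_l|\gtrsim|V|D^l$ for $l\le l_*$, and in particular $l_*\le l_0+O(1)$.

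At step $l_*$, at least $n/4$ candidates remain, and each joins with probability at least $1-e^{-\epsilon_0}$. So $|B_{l_*+1}|\gtrsim n$ with probability $1-o(1)$, and
$$\Phi'\gtrsim|V|\,l_*+n\theta^{l_*}.$$
If $D\theta>1$, the second term is $\Omega(n\theta^{l_0})$. If $D\theta=1$, the right side equals $|V|(l_*+D^{l_0-l_*})\gtrsim|V|(1+l_0)$. ∎

Since $K$ is fixed, we may assume that the lower bounds hold for all features.

### D.2 Neglecting a Feature Is Costly

**Lemma D.2.** For every $z\in\mathcal Z$ and every feature $v$ of frequency $\rho$,
$$\mathcal E(z)\gtrsim|z_v-1|\,N_D(\rho)/\nu_{\rm b}.$$

*Proof.* Use the notation of Appendix C. Let $v(i)$ be the feature of image $i$. Put $b_i=\min(b_i',b_i'')$, and let $t_i$ be the largest sum of $C$ entries of $\delta_i$.

If $j$ is a donor of $i$, the constraints say that any $P-C$ entries of $\delta_i$ sum to at least $t_j$. Hence $t_i\ge C\,\mathrm{mean}(\delta_i)\ge\frac C{P-C}t_j$. Applying this to an index $i$ that minimizes $t_i$ shows that all $t_i$ are nonnegative.

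Average the constraints over sets of $P-C$ background patches, and over sets consisting of the feature and $P-C-1$ background patches. Do the same with all noise patches in place of background patches. This gives
$$(P-C)b_i\ge t_j\ge0,\qquad (P-C-1)b_i+\delta_{v(i)}\ge t_j.\tag{10}$$
Averaging in the definition of $t_j$ gives
$$t_j\ge Cb_j,\qquad t_j\ge\delta_{v(j)}+(C-1)b_j\ge\delta_{v(j)}.\tag{11}$$
By (8), the sum $S=\sum_ib_i$ satisfies $0\le S\le\nu_{\rm b}\mathcal E(z)$.

Let $j\in V$. Applying (10) with $j$ as the host gives $Cb_j\ge-\theta\delta_v$. With (11), this yields $t_j\ge\theta|\delta_v|$. By (10), $b_i\ge\theta|\delta_v|/P$ for every $i\in B_1$.

For a common feature, $|B_1|\gtrsim n$. So every common feature $v'$ satisfies $|\delta_{v'}|=O(S/n)$.

Return to an arbitrary $v$. Each $i\in B_{l+1}$ has a common feature and a donor $j\in B_l$, so (10) and (11) give $b_i\ge\theta b_j-O(S/n)$. Since $\theta<1$, the errors sum geometrically, and
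$$b_i\ge\theta^l|\delta_v|/P-O(S/n)\qquad(i\in B_l,\ l\ge1).$$
Summing over the disjoint layers gives $|\delta_v|\Phi'=O(S)$. Lemma D.1 completes the proof. ∎

### D.3 The Structure of Limit Points

**Lemma D.3.** In the setting of Lemma B.3, put $\tilde z_a=(1+\beta^2)\nu_a\pi_a$. Then $\mathcal E(\bar z)=O(1)$ and $\|\tilde z-\mathbf 1\|_*=O(1)$. Moreover, $\tilde z_v=\bar z_v$ for every feature $v\ne v_{\pm1,1}$.

*Proof.* Let $e_{s,a}=\langle\bar w_s,x_a\rangle-sy_a\pi_a\tau_{s,a}\nu_a$, and let $\chi(t)=\max(t,\beta^2t)$. For $\tau\in\partial\phi_0(t)$, we have $\phi_0(t)=\chi(t/\tau)$. Hence
$$\phi_0(\langle\bar w_s,x_a\rangle)=\chi\big(sy_a\pi_a\nu_a+e_{s,a}/\tau_{s,a}\big).$$
The function $\chi$ is $1$-Lipschitz and satisfies $\chi(t)-\chi(-t)=(1+\beta^2)t$. Therefore
$$|\bar z_a-\tilde z_a|\le(|e_{1,a}|+|e_{-1,a}|)/\beta.$$
A feature $v\ne v_{\pm1,1}$ is a unit vector orthogonal to all other patches, so $e_{s,v}=0$. This proves the last claim.

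Put $\Delta=\|\bar z-\mathbf 1\|_*$ and $\epsilon=\|\bar z-\tilde z\|_*$. The vector $(e_{s,a}/\sqrt{\nu_a})_a$ is the image of $(sy_a\tau_{s,a}\pi_a\sqrt{\nu_a})_a$ under $E+E'$. Since $E'$ ignores background coordinates, Lemma A.1(b) gives
$$\epsilon\lesssim\sqrt{n/d}\,(R+\Delta+\epsilon)+\alpha\sqrt{n/\nu_{\rm d}}\,\Big(\sqrt{2K+n/\nu_{\rm d}}+\Delta+\epsilon\Big).$$
We have $R\sqrt{n/d}=O(n/\sqrt d)=o(1)$ and $\alpha n/\nu_{\rm d}=o(1)$. So $\epsilon=o(1+\Delta)$.

Complementary slackness gives
$$\langle\tilde z,\bar z-\mathbf 1\rangle_*=(1+\beta^2)\,\lambda^\top(H\bar z-H\mathbf 1)\le0.$$
Expanding $\tilde z=\mathbf 1+(\bar z-\mathbf 1)+(\tilde z-\bar z)$ yields
$$\mathcal E(\bar z)+\Delta^2\le(\sqrt{2K}+\epsilon)\Delta.$$
By Lemma D.2, $\mathcal E(\bar z)\ge0$. Hence $\Delta$, $\epsilon$ and $\mathcal E(\bar z)$ are all $O(1)$. ∎

### D.4 Completing the Proof

The sequence $W_t/c_t$ is bounded. So any bound that holds at every limit point holds, with arbitrarily small slack, for all large $T$.

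**Above the threshold.** Lemmas D.2 and D.3 give $|\bar z_v-1|=O(\nu_{\rm b}/N_D(\rho))$. This applies in particular to $v_{\pm1,1}$, for which $N_D\asymp n$. Lemma B.2(a) gives the accuracy.

**Below the threshold.** Suppose $N_D(\rho)=o(\nu_{\rm b})$, so that $v\ne v_{\pm1,1}$. Define two vectors $h^\pm$. Their entries are $\pm1$ on $v$, $0$ on the other features, and $\theta^{\mathrm{dist}(i)}$ on every noise patch of image $i$.

We check that $Hh^\pm\ge0$. Any $C$ entries of a donor $j$ sum to at most $C\theta^{\mathrm{dist}(j)}\le C$. For a host $i$ of $j$, there are two cases.

- If $i\in V$, any $P-C$ of its entries sum to at least $P-C-2\ge C$.
- If $i\notin V$, they sum to at least $(P-C-1)\theta^{\mathrm{dist}(j)+1}=C\theta^{\mathrm{dist}(j)}$.

Hence $\langle\tilde z,h^\pm\rangle_*=(1+\beta^2)\lambda^\top Hh^\pm\ge0$. Using both signs, and then Lemma D.3 with Cauchy–Schwarz, we obtain
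$$|\bar z_v|\le\sum_{a\text{ noise}}\frac{\tilde z_ah_a^+}{\nu_a}\le\frac{P\Phi}{\nu_{\rm b}}+O\Big(\sqrt{\Phi/\nu_{\rm b}}\Big).$$
By Lemma D.1 and Markov's inequality, the right side is $o(1)$ with probability $1-o(1)$. It is $o(\alpha)$ when $N_D(\rho)=o(\alpha^2\nu_{\rm b})$. In that case, since $c_T\to\infty$, Lemma B.2(b) gives accuracy $\frac12\pm o(1)$.

**Polynomially many donors.** If $D\ge n^\varepsilon$, then $\rho_k\ge1/n$ gives $N_D(\rho_k)\ge\theta^{1/\varepsilon}n$ for every $k$. By Lemmas B.1 and D.2, all normalized feature outputs lie in $[1/2,2]$ once $\eta T\ge d^{A(\varepsilon)}$. Lemma B.2(a) completes the proof. ∎
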